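# Limited memory in nonsmooth DC programming: exponential lower bounds for computing d-stationary points

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the memory of a method affects the number of oracle calls needed to compute a d-stationary point of a difference of convex functions. The second component is a known multiple of the $\ell_1$-norm of $b$ variables, and so a maximum of $N=2^b$ linear functions. The first is an unknown maximum of $Q$ affine functions, where $\mathrm{poly}(b)\le Q\le N$, and the dimension is polynomial in $b$. A cutting-plane method that keeps all its cuts needs at most $Q+1$ calls. We show that, for each fixed $\varepsilon\in(0,1)$, every bundle-type method started at the origin with $Q^{1-\varepsilon}$ bits of memory needs $N/1024$ calls in the worst case. This holds with randomization, an exact oracle and a stationarity tolerance. For that tolerance the bound is tight up to a power of $\log N$. If the pieces of the first component may also contain a Euclidean norm term, the same bounds hold for arbitrary methods.

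**Keywords** DC programming · Bundle methods · Oracle complexity · Limited memory

## 1 Introduction

This paper deals with the memory required by local methods for

$$\min_{x\in X} f(x),\qquad f=f_1-f_2,\qquad f_2=\max_{1\le i\le N}\psi_i .\tag{1}$$

The polytope $X\subset\mathbb R^n$ and the differentiable convex functions $\psi_i$ are known. The convex function $f_1$ is accessible through an oracle.

Subgradient aggregation [10] allows a bundle method to work with a bounded number of cuts. De Oliveira [4] shows that three cuts of $f_1$ are enough to reach critical points of (1). Building on Pang, Razaviyayn and Alvarado [17], he also proposes an algorithm for the stronger property of d-stationarity. It solves up to $N$ master programs per iteration, but these programs share one bundle and one oracle call. Randomized ways of reducing the number of subproblems appear in [5,16,17].

Sharing can save many calls, because a cut generated for one $\psi_i$ serves all the others. If $f_1$ has $Q$ pieces and no cut is discarded, then $Q+1$ calls suffice, however large $N$ is. We ask how much of this saving can be kept when the bundle is compressed.

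In the worst case, almost none of it can. Let $f_2$ be a multiple of the $\ell_1$-norm of $b=\log_2N$ variables, fix $\varepsilon\in(0,1)$, and let $\mathrm{poly}(b)\le Q\le N$. On a suitable polytope of dimension $n\le\mathrm{poly}(b)$, and at a relative accuracy $1/\mathrm{poly}(b)$, we obtain the following bounds.

| Task | Bits of memory | Oracle calls |
|---|---|---|
| approximate criticality | $O(n\log n)$ | at most $\mathrm{poly}(\log N)$ |
| approximate d-stationarity | $O(n\log n)$ | at most $N\,\mathrm{poly}(\log N)$ |
| approximate d-stationarity | $Q^{1-\varepsilon}$ | **at least $N/1024$** |
| exact d-stationarity | $O(Qn\log n)$ | at most $Q+1$ |

The lower bound is our contribution, and we prove it in two settings.

- In Theorem 1 the pieces of $f_1$ are affine and the method is of *bundle type*. Roughly, until it has improved on the origin, it only tries points at which some cut predicts no increase. The rules for selecting and aggregating cuts, the stabilization and the descent test are arbitrary.
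- In Theorem 2 a piece may also contain a fixed Euclidean norm term. The method is then arbitrary and may call the oracle anywhere in $\mathbb R^n$.

In particular, for each fixed $c$ there are instances in both settings on which $n^c$ bits force $2^{n^{\Omega(1)}}$ calls, while a larger polynomial memory allows polynomially many.

The closest earlier results concern convex problems. Following a question of Woodworth and Srebro [19], Marsden et al. [14] proved that optimal oracle complexity requires superlinear memory. Stronger trade-offs are given in [15] for minimization and in [1] for feasibility. Yu and Blanchard [20] obtain exponential trade-offs for feasibility at high accuracy. At inverse-polynomial accuracy, no superpolynomial bound is possible for Lipschitz convex minimization, since the subgradient method needs only nearly linear memory. The lower bounds of [11,13] for nonsmooth nonconvex stationarity do not restrict memory and are polynomial in the inverse accuracy. Outside optimization, a separation between bounded and unbounded memory for an oracle problem with short output is proved in [7].

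Our proof borrows three ideas. Taking a union bound over the memory states at the start of a block of calls goes back to Borodin and Cook [2]. Layered oracles that disclose the first violated layer are used by Blanchard [1]. Reading a small random table through an expander, so as to imitate a much larger one, is due to Siegel [18]. We combine them so that each of about $\log_2 N$ layers halves the number of promising trial points, with a total loss of only a constant factor.

Section 2 fixes the model. Section 3 gives the upper bounds and an example in which a compressed shared bundle cycles. Sections 4 and 5 prove the two lower bounds, and Section 6 discusses their scope.

## 2 Basic concepts and the computational model

A point $x\in X$ is *d-stationary* if $f'(x;x'-x)\ge0$ for all $x'\in X$. For $\delta>0$, we call $x\in X$ *$\delta$-d-stationary* if there is a radius $\rho\in(0,1]$ such that

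$$f(x')\ge f(x)-\delta\rho\qquad\text{for all }x'\in X\text{ with }\|x'-x\|_\infty\le\rho .\tag{2}$$

This is a weak requirement. Since $f$ is locally Lipschitz and directionally differentiable, $f(x')=f(x)+f'(x;x'-x)+o(\|x'-x\|)$. Hence every d-stationary point is $\delta$-d-stationary. So is every $\delta$-optimal point, with $\rho=1$.

We call $x\in X$ *$\delta$-critical* if $\partial f_2(x)\cap\partial_\delta[f_1+i_X](x)\ne\emptyset$. Here $i_X$ is the indicator function of $X$ and $\partial_\delta$ is the $\delta$-subdifferential.

**Problem classes.** Write $x=(t,u,z)\in\mathbb R\times\mathbb R^b\times\mathbb R^{n-b-1}$, and assume $0\in X\subset[-1,1]^n$. Set $M=3b^4$, $N=2^b$ and

$$f_2(x)=M\|u\|_1=\max_{y\in\{\pm1\}^b}\psi_y(x),\qquad\psi_y(x)=M\langle y,u\rangle .$$

The first component $f_1=\max_j\varphi_j$ is given by an unknown list of at most $Q$ *pieces*.

- In the class $\mathcal A_Q$, each piece is affine with coefficients in $\frac12\mathbb Z\cap[-b^6,b^6]$.
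- In the class $\mathcal C_Q\supset\mathcal A_Q$, each piece is such an affine function, or such an affine function plus $\nu(x):=M\sqrt b\,\|u\|_2$.

All Lipschitz constants are polynomial in $n$, so a constant $\delta$ represents an inverse-polynomial relative accuracy. Given $x$, the *oracle* returns the first piece in the list that attains $f_1(x)$. This provides the exact value and a subgradient.

**Methods.** We use the memory model of [14,19]. A method with $S$ bits and $T$ calls has a random seed $\xi$, which it can read at no cost, and states $s_k\in\{0,1\}^S$ with $s_1=0$. For $k=1,\dots,T$ it computes

$$x^k=A_k(s_k,\xi),\qquad s_{k+1}=U_k(s_k,\xi,\text{answer at }x^k).$$

It then outputs $x^{T+1}=A_{T+1}(s_{T+1},\xi)$. The measurable maps $A_k,U_k$ may depend on everything except the list of pieces. The computation between calls is unrestricted.

A method is of *bundle type* if each trial point $x^k$, $k\le T$, that is not preceded by a trial point with $f<f(0)$ satisfies

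$$x^k\in X,\qquad \min_j\varphi_j(x^k)-f_2(x^k)\le f(0)+\|x^k\|_\infty .\tag{3}$$

To explain (3), let $\check f_1$ be a maximum of convex combinations of affine pieces. Let $\check f_2\le f_2$ be exact at the origin. If $x$ minimizes over $X$ the sum of $\check f_1-\check f_2$ and a nonnegative stabilizing term that vanishes at the origin, then

$$\min_j\varphi_j(x)-f_2(x)\le\check f_1(x)-\check f_2(x)\le f(0).$$

Thus (3) holds on $\mathcal A_Q$ for both algorithms of [4] started at the origin, with any Bregman function. It also holds for master programs built on DC models, as in [8]. The term $\|x^k\|_\infty$ leaves room for rounding the slopes of aggregate cuts. A bundle of $m$ cuts stored with $\beta$ bits per coefficient occupies $m(n+1)\beta$ bits.

## 3 Bundle methods with large and small memory

### 3.1 Upper bounds

The next two results adapt Kelley's method [9] and level projections [12].

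**Proposition 1** *On $\mathcal C_Q$, a bundle-type method with $O(Qn\log n)$ bits finds a global minimizer of (1) within $Q+1$ calls.*

*Proof* Start at the origin and store every piece received. Let $\check f_1$ be their maximum, and take the next trial point in $\arg\min_X(\check f_1-f_2)$. This point satisfies (3). Within $Q+1$ calls the oracle returns a piece that is already stored. At that trial point the minorant $\check f_1-f_2$ is both minimal and equal to $f$. □

**Proposition 2** *Let $\delta\in(0,1]$. On $\mathcal C_Q$, bundle-type methods with $O(n\log(n/\delta))$ bits find*

*(i) a $\delta$-d-stationary point within $N(n/\delta)^{O(1)}$ calls;*

*(ii) a $2\delta$-critical point within $(n/\delta)^{O(1)}$ calls.*

*Proof* Let $L=n^{O(1)}$, $L\ge1$, bound the Euclidean Lipschitz constants of all $\varphi_j-\psi_y$. Fix $y$, and let $\bar x$ attain $v_y:=\min_X(f_1-\psi_y)$. We first show how to find $x\in X$ with $f(x)\le v_y+\delta$.

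Consider the levels $\lambda=f(0)-p\delta/2$ for integers $0\le p\le 2L\sqrt n/\delta$. For each level, start with $c=0$ and with the piece $\varphi$ returned at the origin. Repeat the following step at most $\lceil 8nL^2/\delta^2\rceil+1$ times:

- Let $x$ be the projection of $c$ onto $P=\{x'\in X:\varphi(x')-\psi_y(x')\le\lambda\}$. Abandon the level if $P$ is empty.
- Call the oracle at $x$. If $f(x)\le\lambda+\delta/2$, declare the level successful and leave it.
- Otherwise replace $\varphi$ by the answer, and $c$ by a rounding of $x$ with Euclidean error at most $\eta=\delta^2/(24\sqrt nL^2)$.

All trial points satisfy (3). Each can be stored through the data $(y,\lambda,c,\varphi)$ that define it.

One of the levels lies in $[v_y,v_y+\delta/2)$. For this level, $\bar x$ belongs to every set $P$, and the first trial point is within $\sqrt n$ of $\bar x$. After an unsuccessful step at $x$, the new piece satisfies $\varphi(x)-\psi_y(x)\ge f(x)>\lambda+\delta/2$. The new set $P$ is therefore at distance at least $\delta/(2L)$ from $x$. By the projection inequality, nonexpansiveness and induction, the next trial point $x^+$ satisfies

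$$\|x^+-\bar x\|_2^2\le\|x-\bar x\|_2^2-\frac{\delta^2}{4L^2}+3\sqrt n\,\eta=\|x-\bar x\|_2^2-\frac{\delta^2}{8L^2}.$$

So this level is successful, and the lowest successful level gives $f(x)\le v_y+\delta$.

For (i), do this for all $y$ and keep the lowest successful level. Since $\min_yv_y=\min_Xf$, the resulting point is $\delta$-optimal.

For (ii), start from $\hat x=0$ and apply the procedure to one $y$ that is active at $\hat x$. Move to the resulting point and repeat if $f$ decreases by at least $\delta$. There are at most $L\sqrt n/\delta$ moves. At the end $f_1(\hat x)-\psi_y(\hat x)\le v_y+2\delta$, which means that $\nabla\psi_y\in\partial_{2\delta}[f_1+i_X](\hat x)$. □

### 3.2 A compressed shared bundle may cycle

Algorithm 2 of [4] takes its trial point from the master program with the least value. After a null step it may keep only the cut at the stability center, the new cut and one aggregate cut. We read the last as the aggregate of the selected master program.

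**Example 1** Let $X=[-2,2]^2$, $f_1(x)=|x_1|$ and $f_2(x)=\max\{x_1,-x_1,x_2/2\}$. Start at the origin with the subgradient $0\in\partial f_1(0)$ and the stabilizing term $\frac12\|x\|_2^2$.

The three master values are $-\frac12,-\frac12,-\frac18$, so the first trial point is $(s,0)$ for some $s\in\{\pm1\}$. There $f=0$, and the step is null. The aggregate cut is $0$, and the new model is $\max\{0,sx_1\}$.

The master values for $sx_1$, $-sx_1$ and $x_2/2$ are now $0,-\frac12,-\frac18$. The next trial point is $(-s,0)$, and the aggregate is again $0$. The three-cut model becomes $\max\{0,-sx_1\}$. Hence the trial points alternate forever and the center stays at the origin, although $f'(0;(0,1))=-\frac12$.

With this reading, [4, Theorem 2] needs a further condition on the bundle. Keeping one aggregate per master program breaks this cycle, but allows the bundle to have $N+2$ elements. We now show that every bundle-type repair with a small memory must pay in oracle calls.

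## 4 A lower bound for bundle-type methods

Fix $\varepsilon\in(0,1)$. Throughout, $C$ is a sufficiently large constant depending only on $\varepsilon$, and the integers $b,Q$ satisfy $b\ge C$ and $b^C\le Q\le N$. Set

$$S=\lfloor Q^{1-\varepsilon}\rfloor,\qquad K=16b^2S,\qquad D=b-4 .$$

For large $C$ we have $S\ge2b$, $K\le N/2^9$ and $D\ge2$.

### 4.1 Words with few common letters

We call the elements of $\{\pm1\}^b$ *words*. Given maps $c_1,\dots,c_r:\{\pm1\}^b\to\{\pm1\}^w$, a *letter* is a pair $(j,a)\in\{1,\dots,r\}\times\{\pm1\}^w$. The letters of a word $y$ form the set

$$\Gamma(y)=\{(j,c_j(y)):1\le j\le r\}.$$

For a set $Y$ of words, let $\Gamma(Y)=\bigcup_{y\in Y}\Gamma(y)$.

We use the following result of Guruswami, Umans and Vadhan [6, Theorem 3.3]. Let $R$ be an irreducible polynomial of degree $b$ over the field $\mathbb F_r$, and let $h\ge2$ and $m\ge1$ be integers. To each polynomial $p$ of degree less than $b$, assign the $r$ tuples

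$$\big(\alpha,\ p(\alpha),\ (p^h\bmod R)(\alpha),\ \dots,\ (p^{h^{m-1}}\bmod R)(\alpha)\big),\qquad\alpha\in\mathbb F_r .$$

Then any set $Y$ of at most $h^m$ polynomials is assigned at least $(r-(b-1)(h-1)m)|Y|$ distinct tuples. As noted in [3], for each $\alpha$ the last $m$ entries are $\mathbb F_2$-linear in $p$ when $r$ and $h$ are powers of two.

**Lemma 1** *There are positive integers $r\le 2b^{4+8/\varepsilon}$, $w\le b$ and $\Delta\le r/(32b)$ with $r2^w\le Q/2$, and maps $c_1,\dots,c_r$, such that every coordinate of every $c_j(y)$ is a product of a fixed nonempty set of coordinates of $y$, and*

$$|\Gamma(Y)|\ge(r-\Delta)|Y|\qquad\text{whenever }|Y|\le4K+1.\tag{4}$$

*Proof* Let $h$ be the least power of two with $h\ge b^{8/\varepsilon}$. Let $m$ be least with $h^m>4K$, so that $m\le b$. Put $\Delta=b^2h$, and let $r$ be the least power of two with $r\ge32b\Delta$. For $b\ge64$ we have $r\le b^4h\le h^{1+\varepsilon/2}$. Define $w$ by $2^w=r^m$. Then

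$$2^w\le(4Kh)^{1+\varepsilon/2}\le(64b^2h)^2Q^{1-\varepsilon/2}.$$

For large $C$ this gives $r2^w\le Q/2$, and hence $w\le b$.

Identify words with the polynomials of degree less than $b$ whose coefficients lie in $\mathbb F_2$. Write the last $m$ entries of the $j$th tuple as $w$ signs, using an $\mathbb F_2$-basis of $\mathbb F_r$. This defines $c_j$, and the cited theorem gives (4). By linearity, each coordinate of $c_j(y)$ is a product of coordinates of $y$. Replace every empty product by $y_1$, which cannot decrease $|\Gamma(Y)|$. □

### 4.2 A search problem that needs memory

For each letter and each *layer* $\ell=1,\dots,D$, toss an independent coin that succeeds with probability $2^{-1/r}$. Let $G(j,a)\in\{0,\dots,D\}$ be the number of initial successes of the letter $(j,a)$. The *depth* of a word is

$$G(y)=\min_{(j,a)\in\Gamma(y)}G(j,a).$$

The letters attaining this minimum are the *bottlenecks* of $y$. A word is *good* if its depth is $D$.

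**Lemma 2** *A good word exists with probability at least $9/10$.*

*Proof* The number $Z$ of good words has mean $N2^{-D}=16$. By (4), two distinct words share at most $2\Delta$ letters. They are therefore both good with probability at most $2^{-2D}2^{2\Delta D/r}\le2^{-2D}2^{1/16}$. Hence

$$\mathbb P[Z>0]\ge\frac{(\mathbb EZ)^2}{\mathbb EZ^2}\ge\frac1{1/16+2^{1/16}}>\frac9{10}.\qquad\square$$

The *word of a point* $x=(t,u,z)$ is $y(x)=\operatorname{sign}(u)$, with $\operatorname{sign}(0)=1$. We call an oracle *discreet* if its answer at $x$ is a fixed function of $x$, the depth of $y(x)$ and the set of bottlenecks of $y(x)$.

Let $E$ be the largest integer such that $T^*:=2^EK\le N/2^9$. Then $0\le E<D$ and $T^*>N/1024$. For $0\le\ell\le E$ define the integers

$$K_\ell=K(1+\ell/b)\le2K .$$

In the rest of this subsection, a method with $S$ bits makes $T^*$ calls to a discreet oracle. We fix its seed, so that all probabilities refer to the coins. The method *meets* the words of its trial points.

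**Lemma 3** *Fix $0\le\ell<E$, an iteration index and a memory state, and run the method from that index and state. Consider the first $2K_\ell$ distinct words of depth at least $\ell$ that it meets, or all of them if there are fewer. The probability that more than $K_{\ell+1}$ of them have depth at least $\ell+1$ is at most $e^{-2S}$.*

*Proof* Condition on the coins of all layers other than $\ell+1$. This determines which words have depth at least $\ell$. It also determines the answer at every point whose word has smaller depth.

Let $y^1,y^2,\dots$ be the words under consideration. When $y^i$ is first met, expose the coins of layer $\ell+1$ on $\Gamma(y^i)$. As the oracle is discreet, $y^i$ is determined by the coins exposed earlier.

Let $o_i$ be the number of letters of $y^i$ that belong to $y^1,\dots,y^{i-1}$. Given the past, $y^i$ has depth at least $\ell+1$ with probability at most

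$$2^{-(r-o_i)/r}\le\frac12+\frac{o_i}{2r}.$$

By (4), $\sum_io_i\le4K\Delta$ on every run. The conditional probabilities therefore add up to at most

$$K_\ell+\frac{2K\Delta}r\le K_\ell+\frac K{2b}=K_{\ell+1}-\frac K{2b}.$$

Apply the Azuma–Hoeffding inequality to the indicators minus their conditional probabilities, adding zero terms if the run ends early. There are at most $4K$ terms, each conditionally confined to an interval of length one. The probability in question is thus at most

$$\exp\!\Big(-\frac{2(K/2b)^2}{4K}\Big)=e^{-2S}.\qquad\square$$

**Lemma 4** *With probability at least $15/16$, the method meets at most $2K$ distinct words of depth at least $E$.*

*Proof* Lemma 3 involves at most $bN2^S\le2^{2S}$ choices of layer, index and state. With probability at least $1-(2/e)^{2S}\ge15/16$, none of the corresponding events occurs. In that case the conclusion holds in particular for the states that the method actually reaches.

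We claim that any $2^\ell K$ consecutive calls then meet at most $K_\ell$ distinct words of depth at least $\ell$. This is trivial for $\ell=0$. Suppose it holds for some $\ell<E$. A block of $2^{\ell+1}K$ calls has two halves, so it meets at most $2K_\ell$ distinct words of depth at least $\ell$. These are the first such words of the run that begins with the block. Hence at most $K_{\ell+1}$ of them have depth at least $\ell+1$. The case $\ell=E$ of the claim proves the lemma. □

**Proposition 3** *The method meets a good word with probability at most $5/16$.*

*Proof* Condition on the coins of layers $1,\dots,E$. Let $Y$ consist of the first $2K$ distinct words of depth at least $E$ that are met, or of all of them if there are fewer. When such a word is first met, expose all remaining coins of its letters, one letter at a time. Until $Y$ is complete, the run depends only on exposed coins and those on which we conditioned.

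Say that a word, whether met or not, is *touched* at the moment when exactly $2\Delta$ of its letters have been exposed. All words in $Y$ are touched.

At most $|Y|$ other words are touched. Indeed, if there were $|Y|+1$ others, then together with $Y$ they would form $2|Y|+1\le4K+1$ words having at most

$$r(2|Y|+1)-2\Delta(|Y|+1)<(r-\Delta)(2|Y|+1)$$

letters, contrary to (4). So at most $4K$ words are touched in all.

When a word is touched, $r-2\Delta$ of its letters are still unexposed. Its conditional probability of being good is then at most

$$2^{-(D-E)(r-2\Delta)/r}\le2\cdot2^{E-D}.$$

Summing over all words, the expected number of words that are both touched and good is at most

$$8K2^{E-D}=128\,T^*/N\le1/4 .$$

Thus $Y$ contains a good word with probability at most $1/4$. By Lemma 4, a good word outside $Y$ is met with probability at most $1/16$. □

### 4.3 From words to DC programs

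We first define $X$, which does not depend on the coins. Consider a coordinate $c_{j,i}(y)=y_{i_1}\cdots y_{i_s}$ of one of the maps $c_j$. Put $\zeta_1=u_{i_1}$, introduce new variables $\zeta_2,\dots,\zeta_s$, and impose

$$e\,\zeta_{p-1}+e'u_{i_p}-ee'\zeta_p\le t\qquad(e,e'\in\{\pm1\},\ 2\le p\le s).\tag{5}$$

Write $v_{j,i}=\zeta_s$ and $v_j=(v_{j,1},\dots,v_{j,w})$. The vector $z$ collects the new variables of all these chains. Let $X$ be defined by (5), by

$$\|(u,z)\|_\infty\le t,\tag{6}$$

and by $t\le1$. It has at most $6n$ inequalities, and $n\le1+b+rwb$. For large $C$ we have $n\le b^C$ and $r2^w+6n\le Q$.

For each word $y$, the polytope contains the point $x[y]$ with $t=1$, $u=y$ and $\zeta_p=y_{i_1}\cdots y_{i_p}$ in every chain.

For any $x\in\mathbb R^n$, let $\tau\ge t$ be the least number such that (5) and (6) hold with $\tau$ in place of $t$. Put

$$\sigma=b\tau-\|u\|_1\ge0 .$$

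Note that $\tau\ge0$ always, and that $\tau=t=\|x\|_\infty$ on $X$. We call $x$ *sharp* if $Dw\sigma<t$.

To each letter we attach the linear function

$$\Lambda_{j,a}(x)=\big(H(j,a)-Dw-\tfrac12\big)t+D\langle a,v_j\rangle,\qquad H(j,a):=D-G(j,a),$$

and we set $\Lambda=\max_{j,a}\Lambda_{j,a}$. With $\kappa=Dw(\tau-t)-t/2$, this reads

$$\Lambda_{j,a}(x)=\kappa+H(j,a)\,t-D\sum_{i=1}^w(\tau-a_iv_{j,i}),\tag{7}$$

where every term of the sum is nonnegative.

**Lemma 5**

*(i) If $x\in\mathbb R^n$ is sharp, then every letter attaining $\Lambda(x)$ is a bottleneck of $y(x)$.*

*(ii) If $x\in X$ and $y(x)$ is not good, then $\Lambda(x)\ge t/2-Dw\sigma$.*

*(iii) If $y$ is good, then $\Lambda(x[y])=-1/2$.*

*Proof* Let $y=y(x)$. With $\tau$ in place of $t$, inequality (5) becomes

$$\tau-ee'\zeta_p\le(\tau-e\zeta_{p-1})+(\tau-e'u_{i_p}).$$

Take $e=y_{i_1}\cdots y_{i_{p-1}}$ and $e'=y_{i_p}$, and add along the chain. This gives

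$$0\le\tau-c_{j,i}(y)\,v_{j,i}\le\sum_{p=1}^s(\tau-|u_{i_p}|)\le\sigma .$$

By (7), every letter of $y$ satisfies

$$H(j,a)t-Dw\sigma\le\Lambda_{j,a}(x)-\kappa\le H(j,a)t .\tag{8}$$

A word that is not good has a letter with $H\ge1$, and $\kappa=-t/2$ on $X$. This proves (ii).

Now let $x$ be sharp, so that $t>0$. For the letters of $y$, (8) places $\Lambda_{j,a}(x)-\kappa$ in the interval $((H(j,a)-1)t,\,H(j,a)t]$. Any other letter has some $a_i=-c_{j,i}(y)$, for which $\tau-a_iv_{j,i}\ge2\tau-\sigma$. For such a letter,

$$\Lambda_{j,a}(x)-\kappa\le Dt-2D\tau+D\sigma<-(D-1)t\le-t .$$

Hence the maximum is attained only at letters of $y$ with the largest $H$. This proves (i).

Finally, $x[y]$ has $\sigma=0$ and is sharp. If $y$ is good, all its letters have $H=0$, and (iii) follows from (i) and (8). □

**Lemma 6** *Let $f$ be positively homogeneous, and suppose that $f(x^*)=-1/2$ for some $x^*\in X$. Then no point $x\in X$ with $f(x)\ge t/4$ is $\frac15$-d-stationary.*

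*Proof* Let $\rho\in(0,1]$. If $\rho\le t$, take $x'=(1-\rho/t)x$. Then $f(x)-f(x')=(\rho/t)f(x)\ge\rho/4$.

If $\rho>t$, take $x'=(\rho-t)x^*$. Then $f(x)-f(x')\ge t/4+(\rho-t)/2\ge\rho/4$.

In both cases $x'\in X$ and $\|x'-x\|_\infty\le\rho$, so (2) fails for $\delta=1/5$. □

### 4.4 Main result

**Theorem 1** *For every $\varepsilon\in(0,1)$ there is a constant $C$ with the following property. Let $b\ge C$, $N=2^b$ and $b^C\le Q\le N$ be integers. There is a polytope $X\subset[-1,1]^n$ containing the origin, with $n\le b^C$ and at most $6n$ inequalities, for which the following holds.*

*Suppose that a bundle-type method with at most $Q^{1-\varepsilon}$ bits returns, for every $f_1\in\mathcal A_Q$, a $\frac15$-d-stationary point of $f_1-M\|u\|_1$ on $X$ with probability at least $1/2$. Then it makes at least $N/1024$ oracle calls.*

*Proof* Take $X$ from Section 4.3. Let the pieces be $\varphi_0=(Mb-\frac12)t$, followed by the functions $Mbt+\Lambda_{j,a}$ in a fixed order of the letters. This defines a random $f_1\in\mathcal A_Q$. The function $f$ is positively homogeneous, and on $X$

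$$f(x)=M\sigma+\max\{-t/2,\ \Lambda(x)\}.$$

Note that $M\ge3(Dw)^2$. By Lemma 5, $f(x)\ge t/2$ when $x\in X$ and $y(x)$ is not good, while $f(x[y])=-1/2$ when $y$ is good. By Lemma 6, if a good word exists, then every $\frac15$-d-stationary point has a good word.

Consider the modified oracle that gives the true answer at sharp points and returns $\varphi_0$ elsewhere. By Lemma 5(i), it is discreet.

We claim that the two oracles agree at every point satisfying (3). At the origin both return $\varphi_0$. At any other point of $X$ we have $t>0$, and (7) gives $\Lambda_{j,a}(x)\ge-(2Dw+\frac12)t$ for all letters. Condition (3) then implies

$$M\sigma\le\big(2Dw+\tfrac32\big)t<3Dwt .$$

So the point is sharp, which proves the claim.

As long as no good word has been met, all trial points have $f\ge0=f(0)$, and the next one must satisfy (3). The runs with the two oracles therefore coincide until a good word is met.

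Suppose that the method makes $T<N/1024$ calls. Regard its output as one more trial point. Since $T+1\le T^*$, we may add dummy calls to reach $T^*$. By Proposition 3, applied for each seed, the output has a good word with probability at most $5/16$. By Lemma 2, the probability of success over the coins and the seed is at most

$$\frac5{16}+\frac1{10}<\frac12 .$$

Hence, for some outcome of the coins, the method succeeds with probability less than $1/2$. □

To express the bound in terms of the dimension, take $\varepsilon=1/2$ and $Q=\lceil b^{2cC}\rceil$, where $c\ge1$ is fixed and $b$ is large. Then $n^c$ bits force at least $2^{n^{1/C}}/1024$ calls, and $C$ does not depend on $c$. The method of Proposition 1 needs only polynomially many bits and calls on the same class.

## 5 A lower bound for arbitrary methods

Condition (3) served only to keep the nonzero trial points sharp. With a norm term in the pieces, we can instead make the answers at all other points independent of the coins.

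**Theorem 2** *Let $\varepsilon,C,b,N,Q$ and $X$ be as in Theorem 1. Consider any method with at most $Q^{1-\varepsilon}$ bits, whose trial points may lie anywhere in $\mathbb R^n$. Suppose that, for every $f_1\in\mathcal C_Q$, it returns a $\frac15$-d-stationary point of $f_1-M\|u\|_1$ on $X$ with probability at least $1/2$. Then it makes at least $N/1024$ oracle calls.*

*Proof* Let $\theta=\tau-t\ge0$, and define

$$\phi=\big(Mb-\tfrac12\big)t+M(b+1)\theta,\qquad f_1=\max\{\phi,\ \nu+\Lambda\}.$$

The function $\phi$ is a maximum of at most $6n$ linear functions that do not depend on the coins. List these first, followed by the functions $\nu+\Lambda_{j,a}$ in a fixed order. Then $f_1\in\mathcal C_Q$, and $f$ is positively homogeneous.

Since $\|u\|_2^2\le\tau\|u\|_1$, we have

$$f_2(x)\le\nu(x)\le M\sqrt{b\tau(b\tau-\sigma)}\le Mb\tau-M\sigma/2 .\tag{9}$$

*The oracle is discreet.* Suppose that $\nu(x)+\Lambda(x)>\phi(x)$. By (7),

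$$\Lambda(x)\le Dw\theta-t/2+D\tau,\qquad\text{while}\qquad\phi(x)=Mb\tau+M\theta-t/2 .$$

Together with (9), this gives $M\sigma/2+(M-Dw)\theta<D\tau$. As $M\ge3(Dw)^2$, it follows that

$$\sigma+\theta<\frac{2D\tau}M\le\frac\tau{Dw}.$$

Thus $Dw\sigma<\tau-\theta=t$, and $x$ is sharp.

Consequently, at a point that is not sharp the oracle returns the first maximal piece of $\phi$, whatever the coins are. At a sharp point, Lemma 5(i) shows that the answer is determined by $x$ and by the depth and the bottlenecks of $y(x)$.

*Stationary points have good words.* Let $x\in X$, and suppose that $y(x)$ is not good. By (9) and Lemma 5(ii),

$$f(x)\ge\max\{M\sigma-t/2,\ t/2-Dw\sigma\}\ge\tfrac14(M\sigma-t/2)+\tfrac34(t/2-Dw\sigma)\ge t/4 .$$

If $y$ is good, then at $x[y]$ we have $\nu=f_2=Mb$ and $\phi=Mb-\frac12$. Lemma 5(iii) gives $f(x[y])=-1/2$. By Lemma 6, whenever a good word exists, every $\frac15$-d-stationary point has a good word.

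As in the proof of Theorem 1, Lemma 2 and Proposition 3 now bound the average success probability of a method with fewer than $N/1024$ calls by $5/16+1/10<1/2$. □

On these instances, Proposition 1 needs only an ordinary first-order oracle, which returns the value and a subgradient of the first maximal piece. Indeed, $\phi$ is known and can be included in the model. Wherever $f_1>\phi$ the point is sharp, so $u\ne0$, and subtracting $\nabla\nu$ from the returned gradient recovers the piece.

## 6 Concluding remarks

A few stored vectors suffice to reach approximate criticality with polynomially many calls. For d-stationarity, in the two settings considered here, the saving from sharing cuts among $N$ master programs requires memory comparable to the number of pieces of $f_1$. With $Q^{1-\varepsilon}$ bits, treating the $N$ convex subproblems one after another is optimal up to a power of $\log N$.

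The bounds count bits and oracle calls. They do not cover the storage of real numbers with unlimited precision, and the method of Proposition 1 still solves $N$ convex programs per call. We have not proved a bound of order $N$ for unrestricted methods when all pieces are affine. In that case our argument gives no control over what is learnt at points that are not sharp.

## References

1. Blanchard, M.: Gradient descent is Pareto-optimal in the oracle complexity and memory tradeoff for feasibility problems. arXiv:2404.06720 (2024)
2. Borodin, A., Cook, S.: A time-space tradeoff for sorting on a general sequential model of computation. SIAM J. Comput. **11**(2), 287–297 (1982)
3. Cheraghchi, M.: Applications of Derandomization Theory in Coding. Ph.D. thesis, EPFL (2010)
4. de Oliveira, W.: Proximal bundle methods for nonsmooth DC programming. J. Glob. Optim. **75**, 523–563 (2019)
5. Feng, Z., Yuan, Y.: A perturbed DCA for computing d-stationary points of nonsmooth DC programs. arXiv:2601.02084 (2026)
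6. Guruswami, V., Umans, C., Vadhan, S.: Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. J. ACM **56**(4), Article 20 (2009)
7. Hao, Z., Huang, Z., Liu, Q.: On the need for (quantum) memory with short outputs. arXiv:2602.23763 (2026)
8. Joki, K., Bagirov, A.M., Karmitsa, N., Mäkelä, M.M.: A proximal bundle method for nonsmooth DC optimization utilizing nonconvex cutting planes. J. Glob. Optim. **68**(3), 501–535 (2017)
9. Kelley, J.E.: The cutting-plane method for solving convex programs. J. Soc. Ind. Appl. Math. **8**(4), 703–712 (1960)
10. Kiwiel, K.C.: An aggregate subgradient method for nonsmooth convex minimization. Math. Program. **27**, 320–341 (1983)
11. Kornowski, G.: The complexity of finding stationary points in nonsmooth nonconvex optimization. arXiv:2609.17780 (2026)
12. Lemaréchal, C., Nemirovskii, A., Nesterov, Y.: New variants of bundle methods. Math. Program. **69**, 111–147 (1995)
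13. Li, J., Pan, S.: Optimal oracle complexity for weakly convex optimization. arXiv:2608.03246 (2026)
14. Marsden, A., Sharan, V., Sidford, A., Valiant, G.: Efficient convex optimization requires superlinear memory. In: Conference on Learning Theory (2022)
15. Menart, M., Nikolov, A., Shamir, O.: Stronger memory-query tradeoffs for convex optimization: the limitations of subquadratic memory. arXiv:2607.24827 (2026)
16. Niu, Y.-S.: RA-DCA: a randomized active-set DCA for directional stationarity in max-structured DC programs. arXiv:2605.23550 (2026)
17. Pang, J.S., Razaviyayn, M., Alvarado, A.: Computing B-stationary points of nonsmooth DC programs. Math. Oper. Res. **42**(1), 95–118 (2017)
18. Siegel, A.: On universal classes of extremely random constant-time hash functions. SIAM J. Comput. **33**(3), 505–543 (2004)
19. Woodworth, B., Srebro, N.: Open problem: the oracle complexity of convex optimization with limited memory. In: Conference on Learning Theory (2019)
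20. Yu, J., Blanchard, M.: Exponential memory/query-complexity tradeoffs in high-accuracy feasibility problems. arXiv:2611.29320 (2026)
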